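# Faster ratio-labeling methods for all extreme supported non-dominated solutions of the biobjective shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the computation of all extreme supported non-dominated points of the biobjective shortest path problem, with one path for each point. The network has $n$ nodes, $m$ arcs, non-negative costs and no parallel arcs. Let $N_i$ be the number of these points for destination $i$, and let $N=\sum_iN_i$. Sedeño-Noda and Raith solve the problem in $O(N(m+n\log n))$ time, and the accounting of classical parametric methods leads to $O(Nn)$.

We first give an algorithm using $O(n+m)$ working space and $O(\log n\sum_{(i,j)}\min\{N_i,N_j\})$ time, where the sum is over the arcs. This is $O(N\sqrt m\log n)$ in general and $O(N\log n)$ on planar networks. We then go below $\sqrt m$ per point. For every fixed $0<\varepsilon\le1$ there is a very small $\delta>0$ such that the one-to-all problem is solved in $O(\Lambda m^{1+\varepsilon}+Nm^{1/2-\delta})$ time, and the one-to-one problem with destination $t$ in $O(\Lambda n^{2+\varepsilon}+N_tn^{2-\delta})$ time. Here $\Lambda=\log(nC)$ for integer costs at most $C$, and $\Lambda=n$ for real costs. All the algorithms are deterministic and allow ties.

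**Keywords:** Biobjective path problems; Parametric shortest paths; Output-sensitive algorithms; Thin matrix products.

## 1. Introduction

In the *biobjective shortest path* (BSP) problem, every arc of a directed network has two costs. The one-to-one version concerns the paths from an origin $s$ to a destination $t$, and the one-to-all version concerns all destinations. The extreme supported non-dominated points of a destination are the vertices of the lower-left convex hull of its path costs. Their number can be $n^{\Omega(\log n)}$, even on planar networks [1, 2], so running times are measured against the output.

Two families of methods compute these points. *Dichotomic methods* solve $O(1)$ weighted sum problems per point [3, 4]. With Fibonacci heaps [5] they solve the one-to-one problem in $O(N_t(m+n\log n))$ time; see [6] for a recent treatment. *Parametric methods* increase the weight of the second objective and repair the labels as they go. The ratio-labeling algorithm of Sedeño-Noda and Raith [7, Theorem 2] belongs to this family and takes $O(N(m+n\log n))$ time and $O(n+m)$ working space. Molendijk [8] obtains $O(Nm)$ on acyclic networks.

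A sharper benchmark comes from Karp and Orlin [9] and Young, Tarjan and Orlin [10]. They treat a special second objective, and scan the arcs at a node whenever its path changes. If ties are resolved so that every change gives a new point, the accounting of [10] yields $O(\sum_iN_i(\deg i+\log n))$ for general costs. This is $O(Nn)$, and it can be of order $Nn$ even on planar networks. We know of no better bound for the one-to-all problem.

For non-negative costs and no parallel arcs, we prove the following deterministic bounds. In the table, $a$ is the arboricity of the network, $0<\varepsilon\le1$ is fixed, and $\delta=\delta_0\varepsilon$ for an absolute constant $\delta_0>0$. The factor $\Lambda$ is $\log(nC)$ for integer costs at most $C$, and $n$ for real costs.

| Problem | Earlier methods | This paper |
|---|---|---|
| Both versions, $O(n+m)$ working space | $O(Nn)$ | $O(N\min\{a,\sqrt m\}\log n)$ (Theorem 1) |
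| One-to-all | $O(Nn)$ | $O(\Lambda m^{1+\varepsilon}+Nm^{1/2-\delta})$ (Theorem 2) |
| One-to-one | $O(N_t(m+n\log n))$ | $O(\Lambda n^{2+\varepsilon}+N_tn^{2-\delta})$ (Theorem 3) |

Theorem 1 is within a logarithmic factor of the one-to-all output size when the arboricity is bounded. Theorem 2 is the main result. For polynomially bounded integer costs and a suitable $\varepsilon$, it improves on $O(Nn)$ by a polynomial factor at every density, as soon as $N\ge n^{1+\Omega(1)}$. Theorem 3 is an improvement only on dense networks with many points. The constant $\delta_0$ is extremely small, so Theorems 2 and 3 are of theoretical interest. They also use more than linear space.

Theorem 2 implies a truly subcubic algorithm for the min-plus product of matrices with polynomially bounded integer entries (Section 4.1). The first such algorithm is due to Alman and Vassilevska Williams [11], and we use their data structure for thin matrix products. A parametric method, however, is sequential, and each of its steps depends on the previous one. Our contribution is to run it on many parameter intervals at once, to serve the steps of all the runs from shared matrix products, and to keep the runs busy without knowing where the breakpoints lie. Geometric data structures were used earlier for parametric spanning trees [12]. Other borrowed ideas are credited where they occur.

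Section 2 defines the problem, and Section 3 gives a pivot rule that makes one pivot per new point. Section 4 contains the linear-space algorithm and an example. Section 5 shows how to serve many runs simultaneously. Section 6 derives the faster algorithms, and Section 7 concludes.

## 2. The biobjective shortest path problem

Let $G=(V,A)$ have $n\ge2$ nodes and $m$ arcs, with no loops or parallel arcs. Arc $(i,j)$ has cost $c_{ij}=(c^1_{ij},c^2_{ij})$, and the cost of a path is the sum of its arc costs. Superscripts on cost vectors denote coordinates. As in [7], arithmetic operations and comparisons take unit time.

**Assumption 1.** Every node is reachable from $s$. In particular $m\ge n-1$.

**Assumption 2.** All costs are non-negative.

If negative costs occur but neither objective has a negative cycle, two Bellman–Ford computations provide node potentials that enforce Assumption 2. This adds $O(nm)$ time and only translates the points of each destination.

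We identify a vector $z=(z^1,z^2)$ with the line $z(\theta)=z^1+\theta z^2$. For $\theta\ge0$, let $f_i(\theta)$ be the minimum of $z(\theta)$ over the costs $z$ of $s$-$i$ paths. The function $f_i$ is concave and piecewise linear.

**Definition 1.** $L_i(\theta)$ is the cost $z$ of an $s$-$i$ path that lexicographically minimizes $(z(\theta),z^2)$, and $L_i(\infty)$ is the one that minimizes $(z^2,z^1)$. The distinct values of $L_i$ are the *extreme supported non-dominated points* of $i$, or its *extreme points*. Their number is $N_i$, and $N=\sum_iN_i$.

Thus the extreme points are the pieces of $f_i$. They are $L_i(0)$ and the vectors $L_i(\theta)$ at the $N_i-1$ breakpoints $\theta>0$. Allowing walks instead of paths does not change $L_i$. For a given $\theta$, Dijkstra's algorithm with lexicographic comparisons finds all the labels $L(\theta)$, and a tree realizing them, in $O(m\log n)$ time.

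Let $a$ be the least number of forests covering $A$ when directions are ignored, and put
$$W=\sum_{(i,j)\in A}\min\{N_i,N_j\}.$$

**Lemma 1.** *We have $\max\{m,N-1\}\le W\le N\min\{a,2\sqrt m\}$.*

**Proof.** Clearly $W\ge m$. A prefix of a lexicographically optimal path is lexicographically optimal. So every extreme point of $j\ne s$ equals $z+c_{ij}$ for an extreme point $z$ of a predecessor $i$. One arc accounts for at most $\min\{N_i,N_j\}$ points, which gives $W\ge N-1$.

As in [13], root the $a$ forests and charge each arc to its child end. This gives $W\le aN$. Finally, at most $\sqrt m$ nodes have $N_i>N/\sqrt m$. The arcs between them, charged to their tails, contribute at most $N\sqrt m$. Every other arc contributes at most $N/\sqrt m$. □

## 3. Solving the BSP problem as a parametric program

A *sweep* of an interval $(\alpha,\beta]$, where $\beta=\infty$ is allowed, maintains a parameter $\theta$ and labels $d_i$. It starts with $\theta=\alpha$ and $d=L(\alpha)$, and has the invariant
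$$d_i\text{ is an extreme point of }i\quad\text{and}\quad d_i(\theta)=f_i(\theta)\qquad(i\in V).\tag{1}$$

The *reduced cost* of an arc is $\bar c_{ij}=d_i+c_{ij}-d_j$. If $\bar c^2_{ij}<0$, its *ratio* and its *key* are
$$\theta_{ij}=-\bar c^1_{ij}/\bar c^2_{ij}\qquad\text{and}\qquad(\theta_{ij},\;d_i^2+c^2_{ij}).$$
Otherwise both are infinite. Keys are compared lexicographically. By (1), $\bar c_{ij}(\theta)\ge0$, so no ratio is below $\theta$.

The sweep repeatedly selects an arc $(i,j)$ of least key. It terminates if the ratio is infinite or exceeds $\beta$. Otherwise it *pivots at $j$*, setting $\theta=\theta_{ij}$ and $d_j=d_i+c_{ij}$. This is the scheme of [7], except that ties are broken by the new slope instead of the reduced slope.

**Lemma 2.** *A pivot at $j$ with ratio $\theta^*$ sets $d_j=L_j(\theta^*)$, and $\theta^*\in(\alpha,\beta]$ is a breakpoint of $f_j$. Invariant (1) is preserved, and no breakpoint of $f_j$ receives two pivots at $j$. When the parameter is $\theta$, all breakpoints in $(\alpha,\theta)$ have received their pivots. On termination, all those in $(\alpha,\beta]$ have.*

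**Proof.** Let $\theta^*$ be the least ratio. All reduced costs are non-negative between $\theta$ and $\theta^*$. The labels are path costs and $d_s=0$, so $d_i=f_i$ on that range for every $i$. A breakpoint of $f_i$ can therefore be passed only after $d_i$ has changed there. This proves the last two claims, given the others.

Let $(i,j)$ be the selected arc. Then $d_i+c_{ij}$ is the cost of a walk that is optimal at $\theta^*$. Suppose that a path $p$ realizing $L_j(\theta^*)$ has smaller slope. Let $y$ be the first node of $p$ for which $d^2_y$ exceeds the slope of the prefix of $p$ ending at $y$. Such a node exists because $j$ is one, and $y\ne s$.

Let $x$ precede $y$ on $p$. Then $\bar c_{xy}(\theta^*)=0$, and $d^2_x+c^2_{xy}$ is at most the slope of the prefix ending at $y$. Hence $(x,y)$ has ratio $\theta^*$. By Assumption 2, $d^2_x+c^2_{xy}$ is at most the slope of $p$, which is less than $d^2_i+c^2_{ij}$. This contradicts the choice of $(i,j)$.

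So the new label is $L_j(\theta^*)$, and it cannot be improved at $\theta^*$. For the same reason no pivot occurs at $\alpha$. The old and new labels are distinct lines touching $f_j$ at $\theta^*$, so $\theta^*$ is a breakpoint. □

To represent paths, we give each initial label and each pivot a record pointing to the record of the label it extends. Following these pointers gives a path with the required cost. The path is simple, since slopes cannot decrease along a walk, whereas a later label of a node has a strictly smaller slope than an earlier one.

## 4. A ratio-labeling algorithm in linear space

We avoid scanning all the arcs at a pivot node. For later use, the method manages an arbitrary set $A'\subseteq A$, and a least-key arc of $A\setminus A'$ is supplied from outside before each pivot.

Every arc of $A'$ is either *pending* or *parked* at one of its ends. Each node has two planar point sets, one for entering arcs and one for leaving arcs.

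- An arc $(i,j)$ parked at $j$ is stored as $z=d_i+c_{ij}$. The query point of its set is $g=d_j$.
- An arc $(i,j)$ parked at $i$ is stored as $z=c_{ij}-d_j$. The query point of its set is $g=-d_i$.

In both cases $\bar c_{ij}=z-g$, and $z$ does not depend on the label of the node where the arc is parked.

Each set is kept in the dynamic convex hull structure of Brodal and Jacob [14]. It uses linear space, performs insertions and deletions in $O(\log n)$ amortized time, and answers extreme-point, tangent and hull-neighbor queries in $O(\log n)$ time. Equal points are stored once, with a list of their arcs.

The least ratio in a set is found with $O(1)$ queries. Every point satisfies $z(\theta)\ge g(\theta)$. Find the point $z_*$ minimizing $(z(\theta),z^2)$. If $z_*(\theta)=g(\theta)$ and $z_*^2<g^2$, its ratio is $\theta$, which is least. Otherwise $g$ is outside the hull or is the vertex $z_*$. A finite least ratio $\rho$ defines a supporting line $\{z:z(\rho)=g(\rho)\}$ through $g$. It is therefore attained at a tangent point from $g$, or at a neighbor of $z_*$, respectively.

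One heap holds the least ratio of each set, recomputed when the set or its query point changes. A second heap holds the pending arcs by key. Each node lists its incident arcs that are pending or parked at the other end.

**Algorithm 1:** *Sweep of $(\alpha,\beta]$ with parked arcs.*

1. Set $\theta=\alpha$ and $d=L(\alpha)$. Park every arc of $A'$ at its head.
2. Find the least ratio among the parked arcs, the pending arcs and the supplied arc. Stop if it is infinite or exceeds $\beta$. Otherwise assign it to $\theta$.
3. While some parked arc has ratio $\theta$, remove it from its set and make it pending.
4. Pivot on a least-key arc $(i,j)$ among the pending arcs and the supplied arc.
5. Park at $j$ every arc of $A'$ incident with $j$ that is pending or parked at its other end. Return to step 2.

**Lemma 3.** *Algorithm 1 performs a sweep. Any initial part of it with $p_i$ pivots at node $i$, and $P$ pivots in total, takes $O(n+m)$ space and*
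$$O\Big(\Big(m+P+\sum_{(i,j)\in A'}\min\{p_i,p_j\}\Big)\log n\Big)$$
*time, apart from the work of supplying arcs and the space for path records.*

**Proof.** Step 5 keeps all stored points and keys current, and step 3 exposes all arcs of $A'$ with the least ratio. So step 4 selects a least-key arc. Each pivot and each change in the status of an arc costs $O(\log n)$. Fix $(i,j)\in A'$ and let $p=\min\{p_i,p_j\}$. It suffices to show that this arc changes status $O(p+1)$ times.

Suppose it becomes pending at $\theta$. Both $d_j$ and $d_i+c_{ij}$ touch $f_j$ at $\theta$, and the second line has smaller slope. Both lie on or above $f_j$. Hence $\theta$ is the last point where $d_j$ touches $f_j$, and the first point where $d_i+c_{ij}$ does. Either label thus determines $\theta$, so at most $p+1$ values of $\theta$ occur. At one value, each end pivots at most once, so the arc becomes pending at most three times.

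Between two pending periods, the arc only moves from one end to the other. These moves are caused alternately by pivots at $i$ and at $j$. In each such stretch, the number of moves is at most one more than twice the number of pivots at either end. Summing over the $O(p+1)$ stretches gives the claim. □

**Theorem 1.** *Under Assumptions 1 and 2, all extreme points of all nodes can be listed in*
$$O(W\log n)\subseteq O(N\min\{a,\sqrt m\}\log n)$$
*time and $O(n+m)$ working space. A path for every point can be represented in $O(N)$ further space. For one destination $t$, the paths can instead be printed within $O(n+m)$ space, in additional time proportional to their total length.*

**Proof.** Sweep $(0,\infty]$ with $A'=A$ and apply Lemmas 1–3.

For the last claim, keep only the current predecessor of each node. Suppose that $d_j=L_j(\theta)$ was formed from a label $z$ of its predecessor $i$. Optimality of prefixes gives $z=L_i(\theta)$. A later label of $i$ would have smaller slope, contradicting (1) and the definition of $L_i(\theta)$. So $z$ is still the label of $i$. By induction, after a pivot at $t$ the current predecessors trace the recorded path. □

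### 4.1 An example

Join $s$ to nodes $w_1,\dots,w_\nu$, giving $(s,w_k)$ the cost $(k^2,2(\nu-k))$. At $\theta=k$, this arc is cheaper than each of the others by at least 1. Join every $w_k$ to $t$ at zero cost. This planar network has $N=2\nu+1$ and $W=2\nu$, whereas $\sum_iN_i\deg i\ge\nu^2$.

Now let $X$ and $Y$ be $\nu\times\nu$ matrices with entries in $[0,U]$. Multiply the costs above by $2U+1$ and replace $t$ by two layers of $\nu$ nodes. Add arcs $(w_k,u_i)$ of cost $(X_{ki},0)$ and arcs $(u_i,v_j)$ of cost $(Y_{ij},0)$. At $\theta=k$, every optimal path to these layers uses $w_k$. The $k$th extreme point of $v_j$ therefore reveals $\min_i(X_{ki}+Y_{ij})$.

Here $m$ and $N$ are $\Theta(\nu^2)$. Any bound $O(m^{3/2-\delta}+Nm^{1/2-\delta})$ thus gives a min-plus product in $O(\nu^{3-2\delta})$ time. This explains why matrix techniques enter in the next section.

## 5. Serving many sweeps simultaneously

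Throughout this section, $B\ge2$ is a power of two.

### 5.1 Inner products

The following data structure is that of Alman and Vassilevska Williams [11], built on an identity of Schönhage [15]. We need the preprocessing to save an arbitrarily large power of $B$, which is not the form of their Theorem 3. We therefore give a full proof with suitable parameters.

**Lemma 4.** *For every integer $\kappa\ge1$ there is a constant $\gamma_0$ with the following property. If $K\ge B^{\gamma_0}$, two lists of $K$ zero-one vectors of length at most $B^\kappa$ can be preprocessed in $O(K^2/B^\kappa)$ time, so that the inner product of any vector of the first list with any vector of the second can be found in $O(B^{1/4})$ time.*

**Proof.** *The identity.* Take seven left variables, $x_1,x_2,x_3$ and $u_{ij}$ for $i,j\le2$. Take seven right variables, $y_1,y_2,y_3$ and $v_{ij}$ for $i,j\le2$. Call the $u$ and $v$ variables *inner*. Define
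$$u_{i3}=0,\quad v_{3j}=0\quad(i,j\le3),\qquad u_{3j}=-u_{1j}-u_{2j},\quad v_{i3}=-v_{i1}-v_{i2}\quad(i,j\le2).$$
Put $P_{ij}=(x_i+u_{ij})(y_j+v_{ij})$ for $i,j\le3$, and $P_0=-(\sum x_i)(\sum y_j)$. The columns of $u$ and the rows of $v$ sum to zero, so
$$P_*:=P_0+\sum_{i,j\le3}P_{ij}=\sum_{i,j\le2}u_{ij}v_{ij}.\tag{2}$$

Let $X$ and $Y$ be arrays indexed by words of length $\ell$ in the left and right variables. For a word $w$ of length $\ell$ in the symbols $0$, $*$ and the nine pairs $ij$, define
$$P_w(X,Y)=\sum_{p,q}X[p]\,Y[q]\prod_{k=1}^{\ell}(\text{coefficient of }p_kq_k\text{ in }P_{w_k}).$$
If $w$ has no star, this is a linear form in $X$ times a linear form in $Y$. Otherwise, by (2), it is the sum of the ten values obtained by replacing the leftmost star with another symbol.

*Parameters.* Let $\mu=\kappa\log_2B$, and pad the vectors to length $4^\mu$. Choose a constant $0<\eta<1$ with $\kappa\eta\log_2(9e/\eta)\le1/5$, and an integer constant $\lambda$ with $\lambda^\eta\ge4$. Put
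$$\sigma=\lceil\eta\mu\rceil,\qquad\ell=(9\lambda+1)\mu,\qquad g=\Big\lfloor\binom{\ell}{\mu}^{1/2}\Big\rfloor,\qquad M=g\,3^{\ell-\mu}.$$
Since $\ell=O(\log B)$, we can choose $\gamma_0$ so that $K\ge70^\ell B^{2\kappa}\ge M$.

*Encoding.* Divide each list into bands of $M$ vectors, padding the last band. Index the vectors of a band by pairs $(r,I)$, with $1\le r\le g$ and $I\in\{1,2,3\}^{\ell-\mu}$. Index their coordinates by $\omega\in(\{1,2\}^2)^\mu$. Assign distinct $\mu$-subsets $S(r,r')$ of the $\ell$ positions to the $g^2$ pairs $(r,r')$.

A band of the first list defines an array $X$ as follows. At the word with inner letters $\omega$ on $S(r,r')$ and other letters $I$, place coordinate $\omega$ of vector $(r,I)$. A band of the second list defines $Y$ in the same way, using vector $(r',J)$ when the other letters are $J$. All remaining entries are zero.

Let $w$ have stars on $S(r,r')$ and the pairs $I_kJ_k$ elsewhere. In a non-zero term of $P_w(X,Y)$, the stars force both words to have matching inner letters on $S(r,r')$. Each word has exactly $\mu$ inner letters, so their other letters must be $I$ and $J$. Hence $P_w(X,Y)$ is the inner product of vectors $(r,I)$ and $(r',J)$.

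*Preprocessing.* Evaluate the $10^\ell$ linear forms of each band, in total time $K70^\ell\ell^{O(1)}$. For each pair of bands, tabulate $P_w$ in a trie for all words with at most $\mu-\sigma$ symbols from $\{0,*\}$ in which every zero precedes every star. This family is closed under replacing the leftmost star. In order of increasing number of stars, each entry therefore takes one product or a sum of ten earlier entries.

Let $t_i=\binom{\ell}{i}9^{\ell-i}$. For $1\le i\le\mu$ we have $t_{i-1}/t_i=9i/(\ell-i+1)\le1/\lambda$. Also $t_\mu\le4M^2$ and $\lambda^\sigma\ge4^\mu=B^{2\kappa}$. One table thus has at most
$$(\mu+1)\sum_{i\le\mu-\sigma}t_i\le2(\mu+1)\lambda^{-\sigma}t_\mu\le8(\mu+1)M^2/B^{2\kappa}$$
entries. There are at most $(2K/M)^2$ tables, so preprocessing takes $K^2\ell^{O(1)}/B^{2\kappa}=O(K^2/B^\kappa)$ time.

*Query.* Expand the stars of the required word from left to right. Stop a branch when $\sigma$ stars have become pairs or no star remains. In the first case the word is in the table, and in the second its value is a product of two stored linear forms. The number of branches is at most
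$$\sum_{k\le\sigma}\binom{\mu}{k}9^k\le(9e/\eta)^{\eta\mu+1}=O(B^{1/5}).$$
Each takes $\ell^{O(1)}$ time. All integers involved have $O(\log B)$ bits. □

### 5.2 Counting and searching

Suppose we have $K$ *rows* and $K$ *columns*, each holding $O(B)$ real numbers. A *test* is a Boolean combination of sign conditions on $O(1)$ polynomials of bounded degree. Each polynomial involves $O(1)$ specified numbers of a row and $O(1)$ specified numbers of a column. A *counter* is a list of $B^{O(1)}$ tests. Its value at a row and a column is the number of these tests that hold there.

Separating comparisons into row and column data goes back to Fredman [16], and Chan [17] combines geometric partitions with matrix products. We use the standard construction of cuttings from nets [18], together with the following theorem of Matoušek [19]. Suppose that the traces of a set system on any $k$ of its $K$ elements can be listed in $k^{O(1)}$ time. Then $r^{O(1)}$ elements meeting every set of size greater than $K/r$ can be found deterministically in $Kr^{O(1)}$ time. These elements form a *net*.

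**Lemma 5.** *For a system of $B^{O(1)}$ counters there is an integer $\gamma\ge3$, depending only on the implied constants, with the following property. For $K=B^\gamma$, after $O(K^2/B^2)$ preprocessing time, any counter can be evaluated at any row and column in $O(B^{1/4})$ time.*

**Proof.** Let $T=B^{O(1)}$ bound the total number of counters, tests and polynomial occurrences, and let $r=T^2B^3$. Expanding into monomials, write each polynomial as $\langle\varphi(x),\psi(q)\rangle$ in a constant dimension $D$, where $x$ is the row and $q$ is the column.

Fix a polynomial. By a *cone* we mean the set of strictly positive combinations of at most $D$ vectors, including the cone $\{0\}$. Row $x$ *crosses* a cone if $\langle\varphi(x),\cdot\rangle$ is positive on one generator and negative on another. Otherwise its sign is constant on the cone. The set of crossing rows is determined by the faces containing the generators in the arrangement of the hyperplanes $\varphi(x)^\perp$. Matoušek's theorem therefore applies.

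Take a net, and form the arrangement of its hyperplanes and the coordinate hyperplanes. The closure of each face is pointed and is generated by rays of the arrangement. By Carathéodory's theorem, every vector lies in a cone generated by linearly independent rays from the closure of one face. There are $r^{O(1)}$ such cones. No row of the net crosses any of them, so each is crossed by at most $K/r$ rows. In $Kr^{O(1)}$ time, list the crossing rows of each cone and assign to each column $q$ a cone containing $\psi(q)$.

Do this for all the polynomials. Call $(x,q)$ *exceptional* if $x$ crosses one of the cones assigned to $q$. The lists enumerate these pairs with at most $TK^2/r$ entries. Evaluate all counters directly at these pairs and store the results in a search tree. This takes $O(T^2K^2\log K/r)=O(K^2/B^2)$ time.

At any other pair, the outcome of a test is determined by $x$ and the tuple of $O(1)$ cones assigned to $q$ for its polynomials. For each counter, introduce one coordinate for every test and every possible tuple. The vector of $q$ marks its actual tuples. The vector of $x$ marks the tuples whose cones it does not cross and on which the test holds. At a non-exceptional pair, their inner product is the value of the counter.

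These vectors have length $B^{O(1)}$, with an exponent independent of $\gamma$. Apply Lemma 4 to each counter, choosing $\kappa$ so that $B^\kappa$ is at least both this length and $TB^2$. The remaining work is $KB^{O(1)}$, which is $O(K^2/B^2)$ for large enough $\gamma$. □

Counting allows binary search in orders that are never built. An *ordered family* is a list of $B^{O(1)}$ objects, with a membership test for each object and a comparison test for each pair. At every row and column, the comparisons must order the members. Ties are broken by position in the list.

**Lemma 6.** *An ordered family has a system of $B^{O(1)}$ counters with the following property. Fix a row and a column, and let $Q$ be any predicate that holds exactly on an initial segment of the members. The last member satisfying $Q$ and the first member violating it, when they exist, can be found with $O(\log B)$ evaluations of $Q$ and $O(\log^2B)$ counter evaluations.*

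**Proof.** For all bounds $lo,hi$, each an object or a sentinel, and every interval $J$ of the list, use two counters. The first counts members $o\in J$ with $lo<o<hi$. The second counts triples of members with $o\in J$ and $lo<o'\le o\le o''<hi$.

Suppose $k\ge1$ members lie between the bounds. The member of rank $r$ is the middle element of $r(k+1-r)$ triples, and the mean of these numbers is $(k+1)(k+2)/6$. Start with the whole list and repeatedly halve $J$, keeping a half that contains such members and has at least this mean. After $O(\log B)$ steps we have a member for which both $r$ and $k+1-r$ exceed $k/6$. Evaluate $Q$ there and replace one bound. At most $5k/6$ members remain, so $O(\log B)$ repetitions suffice. □

The predicate $Q$ need not be a test, so it may depend on data that arrive after preprocessing. Taking $Q$ always false finds the first member.

### 5.3 Maintaining least-key arcs

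A *process* is either a sweep or a run of Dijkstra's algorithm at a fixed finite $\theta$. In a Dijkstra run, arc $(i,j)$ has key $((d_i+c_{ij})(\theta),\,d_i^2+c_{ij}^2)$ if $i$ is settled and $j$ is not. Its key is infinite otherwise. A step settles the head of a least-key arc. In either kind of process, a step changes the *state* of one node, meaning its label and, if relevant, its settled flag.

Fix a *block* of at most $B$ nodes. Take $K$ nodes as rows and $K$ processes as columns, padding if necessary. Row $x$ records the existence and costs of the arcs between $x$ and the block. A column records the states of the nodes of the block, flags some of them as *present*, and records $\theta$ in the case of a Dijkstra run.

**Lemma 7.** *There is an absolute integer constant $\gamma\ge3$ such that, for $K=B^\gamma$, these data can be preprocessed in $O(K^2/B^2)$ time for the following query. Given a row $x$ and a process in which no present node has changed since preprocessing, find a least-key arc joining $x$ to a present node. A query takes $O(\sqrt B)$ time, even if the state of $x$ has changed.*

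**Proof.** Consider a sweep with current parameter $\theta$. Treat the two arc directions separately, and let $y$ range over the present nodes for which the arc exists. Define
$$\begin{array}{llll}
z_y=d_y+c_{yx},&w_y=z_y^2,&g=d_x&\text{for entering arcs},\\
z_y=c_{xy}-d_y,&w_y=c^2_{xy},&g=-d_x&\text{for leaving arcs}.
\end{array}$$
The reduced cost is $z_y-g$, and ties in the ratio are broken by $w_y$. Both $z_y$ and $w_y$ are linear in the recorded data. Only $g$ and $\theta$ are new.

Assume there is at least one such $y$. Let $E=\min_yz_y$, and let $\rho$ be the least ratio. The function $E-g$ is concave and non-negative at $\theta$. Hence, for real $\tau$,
$$\tau\le\rho\iff\tau\le\theta\ \text{ or }\ E(\tau)\ge g(\tau).\tag{3}$$
We apply Lemma 6 in three stages.

1. Order the pairs of non-parallel lines $z_y,z_{y'}$ by the abscissa of their crossing. Search for the last crossing $\tau\le\rho$. To evaluate (3) at a crossing, find the first line in the order $(z_y(\tau),z_y^2)$ by a nested search.

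2. At the crossing $\tau$ found, let $y^*$ be the first line in that order. If no crossing is at most $\rho$, put $\tau=-\infty$ and use the order $(-z_y^2,z_y^1)$. The line $z_{y^*}$ equals $E$ from $\tau$ to the next crossing, if there is one, and that crossing lies beyond $\rho$. So the arc of $y^*$ has ratio $\rho$. If this ratio is infinite, we are done.

3. If $\rho>\tau$, the arcs of ratio $\rho$ are those with $z_y=z_{y^*}$. If $\rho=\tau$, they are those with $z_y(\tau)=z_{y^*}(\tau)$ and $z_y^2<g^2$. In the latter case, search the lines through that point by slope for the last one, $y^\circ$, with $z_{y^\circ}^2<g^2$. The slope condition then becomes $z_y^2\le z_{y^\circ}^2$. In both cases the tied arcs are now described without $g$, and one more search finds the least $w_y$ among them.

Each family used is specified by at most four nodes of the block. Declare it empty when those nodes do not define the required lines or crossing. After clearing denominators, with a case distinction on their signs, its membership and comparison conditions are tests. Thus $B^{O(1)}$ counters serve all possible queries. A query evaluates $O(\log^4B)$ of them, which takes $O(\sqrt B)$ time by Lemma 5.

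In a Dijkstra run, one search suffices. If $x$ is settled, order its present unsettled successors by $(c_{xy}(\theta),c^2_{xy})$. Otherwise order its present settled predecessors by the keys of their arcs to $x$. □

From now on, $\gamma$ is the constant of Lemma 7, $b\ge2$ is a power of two, and
$$B=b^8,\qquad K=B^\gamma.$$
The second half of the next proof reduces a closest-pair problem to nearest-neighbor queries, in the spirit of Eppstein [20].

**Lemma 8.** *Let $H\subseteq V$, let $h\ge\max\{|H|,K\}$, and let the costs of the arcs within $H$ be given as a matrix. Up to $K$ processes can be interleaved until at most $K/2$ are unfinished, each being supplied before every step with a least-key arc within $H$. If they make $P$ changes at nodes of $H$ in total, supplying these arcs takes*
$$O\big((Kh^2/b^4+Ph/b^2)\log h\big)$$
*time.*

**Proof.** *Queries to a changing set.* Each process keeps a set $S\subseteq H$. An *operation* inserts a node, deletes a node, or asks for a least-key arc between a given node of $H$ and $S$. A node of $S$ whose state changes will always be deleted before the next query.

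Divide $H$ into blocks of $B$ nodes and, separately, into groups of $K$ rows. Work in rounds while more than $K/2$ processes are unfinished. A round first applies Lemma 7 to every block and group, with the members of each set $S$ flagged as present. This takes $O(Kh^2/B^3)$ time. Each unfinished process then runs until it finishes or has made $\lceil h/B^2\rceil$ operations.

To answer a query, scan directly the blocks in which that process has inserted or deleted a node during the round. They contain $O(h/B)$ nodes. Lemma 7 applies to all other blocks, in total time $O(h/\sqrt B)$.

Every round but the last has at least $Kh/(2B^2)$ operations, so its preprocessing costs $O(h/B)$ per operation. Thus an operation takes $O(h/b^4)$ amortized time, with an additional $O(Kh^2/B^3)$ for the last round.

*The least-key arc.* Divide each process into epochs of $\lceil h/b^2\rceil$ changes in $H$. Write $Z=H\setminus S$, and keep all arcs within $Z$ in a heap. A second heap holds a *candidate* for each $x\in H$. To *refresh* $x$, replace its candidate by a least-key arc between $x$ and $S$, or by nothing if no key is finite. The other end of this arc is its *target*. The rules are as follows.

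- At the start of an epoch, restore $S=H$, clear both heaps, and refresh every node.
- When a node has been chosen as a target $b^2$ times in the epoch, move it to $Z$.
- When $y\in H$ changes, move it to $Z$ if necessary and update its arcs within $Z$. Then refresh $y$ and every node whose target is $y$.

All stored keys are current. Consider an arc between $x\in H$ and $y\in S$. Node $y$ has stayed in $S$ without changing throughout the epoch, and $x$ has not changed since its last refresh. So the candidate of $x$ has a key no larger than that of this arc. Every other arc within $H$ lies within $Z$. The two heaps therefore yield a least-key arc.

A change causes at most $b^2+1$ refreshes, so an epoch has $O(h)$ refreshes and $O(h)$ operations. A node enters $Z$ only by changing or by being chosen $b^2$ times, so $|Z|=O(h/b^2)$. Each entry into $Z$ and each change touches $O(h/b^2)$ arcs of the first heap. An epoch consequently takes $O(h^2b^{-4}\log h)$ time, including its operations. There are at most $K+Pb^2/h$ epochs. □

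## 6. Faster algorithms for the BSP problem

### 6.1 Dividing the parameter range

Lemma 8 needs many unfinished processes, and we do not know how the breakpoints are distributed. We will cut the remaining intervals whenever too few are left. The next lemma bounds how often this can happen. Its rule for real costs uses medians as in parametric search [21].

Call $(\alpha,\beta]$ *elementary* if it contains at most one breakpoint of each $f_i$. Its extreme points are then given by $L(\alpha)$ and $L(\beta)$. For real costs, let $\Lambda=n$ and let the initial interval be $(0,\infty]$. For costs in $\{0,\dots,C\}$ with $C\ge1$, we may instead let $\Lambda=\log_2(nC)$ and start from $(0,2^k]$, where $k=\lceil\log_2(nC)\rceil$. Empty intervals are always discarded.

**Lemma 9.** *The initial interval contains all breakpoints. There is a rule that, in $O(m\log n)$ time, either recognizes an interval as elementary or cuts it in two. If we start from the initial interval and, after each cut, pass to any subinterval of one part, the rule recognizes an elementary interval after $O(\Lambda\log n)$ cuts.*

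**Proof.** For integer costs, a breakpoint is a quotient of positive integers that are at most $nC$. Breakpoints therefore lie in $(0,nC]$, and distinct ones differ by at least $(nC)^{-2}$. Keep with each interval a dyadic interval containing it. Cut at the midpoint of the latter, and give each part the corresponding half. After $O(\log(nC))$ cuts, the length is below $(nC)^{-2}$ and the interval is elementary.

For real costs, let $U$ be the set of nodes whose function is linear on $[\alpha,\beta]$. By concavity, $i\in U$ exactly when $L_i(\alpha)$ is still optimal at $\beta$. For $\beta=\infty$ this means $L_i(\alpha)=L_i(\infty)$. Two Dijkstra runs thus find $U$. If $U=V$, the interval is elementary.

Otherwise let $E$ be the lower envelope of the lines $L_i(\alpha)+c_{ij}$, over the arcs with $i\in U$ and $j\notin U$. Since $s\in U$ and costs are non-negative,
$$E(\theta)=\min_{j\notin U}f_j(\theta)$$
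throughout the interval. If $E$ were linear there, it would equal one of these lines, and the head $j$ of that arc would satisfy $f_j=E$. This contradicts $j\notin U$. So $E$ has an interior breakpoint, and we cut at the median of its interior breakpoints.

In a subinterval of either part, $U$ can only grow. If it stays the same, the envelope has at most half as many interior breakpoints. There are at most $m$ of them, so $U$ grows at least once in every $O(\log m)$ cuts. □

### 6.2 One-to-all BSP problems

Let $H$ be the set of nodes incident with more than $\sqrt m/b$ arcs, so that $|H|\le2b\sqrt m$. Let $A'$ consist of the arcs with an end outside $H$. Each sweep manages $A'$ by Algorithm 1 and receives a least-key arc within $H$ from Lemma 8.

**Algorithm 2:** *Simultaneous sweeps.*

1. Report $L(0)$ and put the initial interval in a pool.
2. Apply Lemma 9 to every interval $(\alpha,\beta]$ in the pool. If it is recognized as elementary, report each $L_i(\beta)\ne L_i(\alpha)$ and discard it. Otherwise replace it by its parts.
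3. If the pool has more than $K/2$ intervals, sweep all of them using Lemma 8 until at most $K/2$ sweeps are unfinished. Report every pivot and discard the finished intervals.
4. For each interrupted sweep, with current parameter $\theta$, compute $L(\theta)$ and report each $L_i(\theta)\ne d_i$. Replace its interval by $(\theta,\beta]$.
5. If the pool is not empty, return to step 2.

Put $\delta_0=1/(32\gamma)$.

**Theorem 2.** *Under Assumptions 1 and 2, for every fixed $0<\varepsilon\le1$, all extreme points of all nodes, with a path for each represented by predecessor records, can be computed deterministically in*
$$O\big(\Lambda m^{1+\varepsilon}+Nm^{1/2-\delta_0\varepsilon}\big)$$
*time. Here $\Lambda=n$ for real costs, and $\Lambda=\log(nC)$ for integer costs at most $C$.*

**Proof.** Choose the largest power of two $b$ with $K=b^{8\gamma}\le m^{\varepsilon/2}$. If $b<2$, the network has bounded size and Theorem 1 applies. Otherwise run Algorithm 2 with $h=\lceil2b\sqrt m\rceil\ge K$.

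At the start of step 2, the pool consists of at most $K/2$ disjoint intervals. The unreported points are exactly those whose breakpoints lie in these intervals. Indeed, step 2 leaves at most $K$ intervals and step 3 reduces them to at most $K/2$. By Lemma 2, an interrupted sweep has handled every breakpoint below $\theta$, and step 4 reports exactly the points still missing at $\theta$. So every point is reported once, and there are at most $N$ pivots altogether. Each point has a path in the records of a sweep or in a Dijkstra tree.

Every iteration cuts or discards all the intervals. By Lemma 9 there are $O(\Lambda\log n)$ iterations.

Consider an iteration with $P$ pivots in total. In each sweep, charge every arc of $A'$ to an end outside $H$. The sums of $\min\{p_i,p_j\}$ in Lemma 3 then total at most $P\sqrt m/b$. Also $h^2/b^4=O(m)$ and $h/b^2=O(\sqrt m/b)$. By Lemmas 3, 8 and 9, the iteration takes $O((Km+P\sqrt m/b)\log n)$ time.

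The total time is therefore
$$O\big(\Lambda Km\log^2n+N\sqrt m\,b^{-1}\log n\big).$$
Since $K\le m^{\varepsilon/2}$ and $b>\tfrac12m^{\varepsilon/(16\gamma)}$, the stated bound follows. □

### 6.3 One-to-one BSP problems

For one destination, $N_t$ may be much smaller than $N$. We then apply Lemma 8 to the Dijkstra runs of the dichotomic method.

Keep a pool of disjoint intervals $(\alpha,\beta]$ for which $L_t(\alpha)$ and $L_t(\beta)$ are known. Discard an interval when these labels are equal. A *dichotomic step* computes $L_t(\tau)$ at the abscissa $\tau\in(\alpha,\beta]$ where the two lines cross. If $f_t(\tau)$ equals their common value, concavity shows that the interval holds no further point, and it is discarded. Otherwise $L_t(\tau)$ is a new extreme point, and the interval is divided at $\tau$.

**Theorem 3.** *Under Assumptions 1 and 2, for every fixed $0<\varepsilon\le1$, all extreme points of a destination $t$, with a path for each, can be computed deterministically in*
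$$O\big(\Lambda n^{2+\varepsilon}+N_tn^{2-\delta_0\varepsilon}\big)$$
*time, with $\Lambda$ as in Theorem 2.*

**Proof.** Choose the largest power of two $b$ with $K=b^{8\gamma}\le n^{\varepsilon/2}$. As before, we may assume $b\ge2$. Start with the initial interval and its two end labels, and repeat the following until the pool is empty.

If the pool has at least $K$ intervals, start the Dijkstra runs for $K$ dichotomic steps, using Lemma 8 with $H=V$ and $h=n$. They make at most $Kn$ changes, so at least $K/2$ of them finish within $O(Kn^2b^{-2}\log n)$ time. Complete those steps. Abandon the other runs, leaving their intervals in the pool.

If the pool has fewer than $K$ intervals, apply Lemma 9 to all of them. Discard those recognized as elementary, and compute $L_t$ at each cut point by an ordinary Dijkstra run. This takes $O(Km\log n)$ time, and by Lemma 9 it happens $O(\Lambda\log n)$ times.

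An interval is discarded only when it holds no unknown point, so all points are found. At most $N_t$ dichotomic steps divide an interval. Each of the others discards one, so their number is at most one more than the total number of divisions and cuts. There are thus $O(N_t+K\Lambda\log n)$ completed steps, and the total time is
$$O\big((N_t+K\Lambda\log n)\,n^2b^{-2}\log n+K\Lambda m\log^2n\big).$$
The bound follows from $K\le n^{\varepsilon/2}$ and $b^2>\tfrac14n^{\varepsilon/(8\gamma)}$. □

## 7. Conclusions

For non-negative costs and no parallel arcs, the $O(N(m+n\log n))$ bound of [7] can be replaced, within the same working space, by a bound that charges each arc only to the end with fewer extreme points. For the one-to-all problem on networks of bounded arboricity, this is optimal up to a logarithmic factor.

With more space and an additive term $\Lambda m^{1+\varepsilon}$, the time per point falls to $m^{1/2-\delta}$. On a dense network this is polynomially less than scanning the arcs at one node. With an additive term $\Lambda n^{2+\varepsilon}$, a point of the one-to-one problem likewise costs polynomially less than one Dijkstra run on a dense network.

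The algorithms have not been tested computationally, and we have not optimized $\delta_0$. It remains open whether the factor $\Lambda=n$ can be removed for real costs, and whether a time of $a^{1-\delta}$ per point is possible on sparse networks whose arboricity $a$ is a small power of $n$.
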